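# Smooth Convex Minimization in Polynomial Time and Almost Linear Memory, with Applications to Gradient-Variation Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal online learners with gradient-variation regret pay polynomially for the smoothness constant of the losses, even when the loss never changes. This price disappears if the learner can minimize a single convex function to high accuracy. The standard methods for doing so either take a number of steps polynomial in the inverse accuracy, like gradient descent, or store a $d\times d$ matrix, like cutting-plane methods. Woodworth and Srebro (2019) asked how far this tradeoff is inherent. We show that both costs can be avoided for smooth functions. For every $\delta>0$, a convex function with derivatives up to order three bounded by $\beta$ can be minimized to accuracy $\varepsilon$ with $O(d^{1+\delta}\log(d\beta/\varepsilon))$ bits of memory and $\mathrm{poly}(d,\log(\beta/\varepsilon))$ time and function evaluations. The algorithm stores a few vectors that specify many points, and it recomputes its preconditioner from the Hessians at those points. As applications, we obtain universal $O(\sqrt{V_T})$ and $O(\frac1\lambda\log V_T)$ regret with no dependence on the smoothness constant, and a streaming algorithm for linear programming. Both use almost linear memory.

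## 1 Introduction

In online convex optimization (OCO), a learner plays $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$ and is charged a convex loss $f_t(x_t)$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Zhao, Yan, Yu and Zhou (2025) gave a single learner, UniGrad, that adapts both to the unknown curvature of the losses and to their gradient variation

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

Its regret is $O(\sqrt{V_T})$ for convex losses, $O(\frac d\alpha\log V_T)$ for $\alpha$-exp-concave losses, and $O(\frac1\lambda\log V_T)$ for $\lambda$-strongly convex losses. Much of their work concerns the resources that such adaptivity requires. We study a conflict between adaptivity and resources that is already present when $V_T=0$.

### 1.1 Adaptivity: The Hidden Smoothness Constant

The bounds above hide terms that grow polynomially with the smoothness constant. These terms matter for losses such as a soft maximum at low temperature. In high dimension, smoothness cannot be dropped for a learner that makes few gradient queries (Chiang et al., 2012).

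A known remedy is an implicit update, which minimizes the previous loss plus a quadratic (Campolongo and Orabona, 2020; Chen et al., 2024). It removes smoothness from the regret, but it requires solving a convex problem to high accuracy. Conversely, a learner with bounded regret at $V_T=0$ is itself a convex minimizer. We are therefore led to the cost of minimizing one ill-conditioned convex function.

### 1.2 Efficiency: Queries against Memory

Gradient methods store $O(1)$ vectors and make a number of queries polynomial in $1/\varepsilon$. Cutting-plane methods make $O(d\log(d/\varepsilon))$ queries and store about $d$ vectors (Vaidya, 1996). Woodworth and Srebro (2019) posed the tradeoff between these extremes as an open problem.

Most progress has been on lower bounds. Marsden et al. (2022) showed that optimal memory and optimal query complexity cannot be attained together. Blanchard et al. (2023a), Chen and Peng (2023) and Menart et al. (2026) strengthened this conclusion, with query lower bounds that are fixed polynomials in $d$.

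Much stronger bounds hold for the feasibility problem, where only a separation oracle is available. Blanchard (2024) proved that randomized algorithms with $d^{1+\delta}$ bits, $\delta<1/4$, need $\varepsilon^{-\Omega(1)}/\mathrm{poly}(d)$ queries when $\varepsilon\ge e^{-d^{o(1)}}$. See Yu and Blanchard (2026) for higher accuracy.

On the algorithmic side, the recursive cutting-plane method of Blanchard et al. (2023b) saves a factor $p$ of memory at a query cost exponential in $p$.

### 1.3 Our Contributions and Techniques

These results leave the following question: *can a convex function be minimized with $\mathrm{poly}(d,\log(1/\varepsilon))$ queries and truly subquadratic memory?* We answer it positively for functions with a bounded third derivative. The bound on that derivative enters only through its logarithm.

**Table 1.** Minimizing a convex function to accuracy $\varepsilon$. Here $\beta$ bounds the derivatives, $b=\log(d\beta/\varepsilon)$, and $\delta>0$ is any constant.

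| Method | Memory (bits) | Queries | Needs a third derivative |
|---|---|---|---|
| Gradient descent | $O(db)$ | $\mathrm{poly}(\beta/\varepsilon)$ | no |
| Cutting planes | $O(d^2b)$ | $O(db)$ | no |
| Blanchard et al. (2023b) | $O(d^{1+\delta}b)$ | $(db)^{O(d^{1-\delta})}$ | no |
| **Theorem 1** | $O(d^{1+\delta}b)$ | $(db)^{O(1)}$ | yes |

Theorem 1 uses function values only. It bounds the total running time, and its memory bound includes all scratch space.

**Technical contributions.** The algorithm follows the shrinking level sets of the function and maintains an ellipsoid that approximates them. This ellipsoid has order $d^2$ parameters. Three ideas let us recover it from the oracle whenever it is needed.

- **Many points from few vectors.** We store $j$ groups of $m$ vectors and read Hessians at the $m^j$ sums that take one vector from each group. The points are placed by minimizing the average of a Lipschitz surrogate of the function over them.
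- **One large eigenvalue per point.** The individual Hessians can be exponentially large. We prove that each has at most one large eigenvalue, which one further stored vector removes. What remains is bounded above and below by polynomials on a prescribed subspace.
- **Recursion on the dimension.** Placing the points is itself a high-accuracy convex problem. We solve it on subspaces whose dimension is smaller by a factor $m$, so the recursion has constant depth.

**Implications and applications.** Theorem 2 gives universal gradient-variation regret for convex and strongly convex losses, independent of the smoothness constant, in almost linear memory. Corollary 1 solves linear programs in a stream with almost linear memory and polynomially many passes.

**Organization.** Section 2 gives the model and the general framework. Section 3 presents the method, Section 4 the applications, and Section 5 the limitations. Proofs are in the appendices.

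## 2 Problem Setup and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the unit ball, and $e_a$ for the standard basis vectors. For $B\succeq0$, let $\|u\|_B^2=u^\top Bu$. The Jacobian of a map $G$ is $DG$.

### 2.1 Problem Setup

An algorithm is a randomized Turing machine, and its memory is the size of its work tape. Random bits that it wants to reuse must be stored. Given a point $x$ and an integer $k$, the oracle returns $f(x)$ to within $2^{-k}$. Identical queries receive identical answers.

**Assumption 1 (Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $C^3$. For a known $\beta\ge2$ and all $x$, each of $|f(0)|$, $\|\nabla f(0)\|$, $\|\nabla^2f(x)\|$ and $\|\nabla^3f(x)\|$ is at most $\beta$.

Every $1$-Lipschitz convex function with $f(0)=0$ is uniformly within $\varepsilon$ of such a function with $\beta=O(d/\varepsilon^2)$, by Gaussian smoothing. The assumption therefore places essentially no restriction on the shape of the level sets. It requires that the smooth version can be evaluated accurately.

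For the recursion, let $\mathcal F(d,b)$ be the class of functions that satisfy Assumption 1 with $\beta=2^b$ and have $\nabla^2f\succeq2^{-b}I$.

### 2.2 Implicit Matrices and Two Basic Tools

Fix integers $r\ge0$, $m\ge2$, $d\le m^r$ and $b\ge\log_2m$. Throughout Sections 2 and 3 and their proofs, constants in $O(\cdot)$ depend only on $r$, and "poly" means $m^{O(1)}$. Stored vectors have $O(b)$ bits per coordinate.

A procedure is *efficient* if it uses $(mb)^{O(1)}$ time and $O(db)$ bits of scratch space, counting everything it calls. For $f\in\mathcal F(d,b)$, finite differences efficiently give any entry of the gradient or Hessian to precision $2^{-O(b)}$.

A matrix is *implicit* if an efficient deterministic procedure computes any entry to precision $2^{-O(b)}$ from the stored data and the oracle. Nesting efficient procedures to constant depth preserves efficiency.

The first tool combines Le Verrier's method (Csanky, 1976) with Chinese remaindering. Faster algorithms in linear space are given by Wiedemann (1986) and Liu et al. (2025).

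**Lemma 1 (Exact linear algebra).** *Let $A$ be a square matrix of order at most $d$. Suppose its entries are efficiently computable $O(b)$-bit integers divided by a common $O(b)$-bit denominator. Then its minors and the entries of its inverse can be computed exactly and efficiently. If $A$ is symmetric, so can the number of its positive eigenvalues.*

The second tool is the normalized gradient method (Nesterov, 2018).

**Lemma 2 (Coarse minimization).** *Let $\psi\ge0$ be a differentiable convex function of at most $2d$ variables. Suppose its gradients, and its values up to a fixed additive constant, are efficiently computable. Let $1\le P\le\mathrm{poly}$. If $\{\psi\le4\}$ lies in $P\mathbb B$ and contains a ball of radius $1/P$, then an efficient deterministic procedure finds $y$ with $\psi(y)\le\min\psi+1/P$.*

### 2.3 A General Framework: Following the Level Sets

For $f\in\mathcal F(d,b)$ and a height $h\in[2^{-O(b)},2^{O(b)}]$, put

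$$K_h=\{x:f(x)\le\min f+h\},\qquad D_h=K_h-K_h .$$

Convexity gives $D_h\subseteq D_{sh}\subseteq sD_h$ for $s\ge1$.

**Definition 1 (Frame).** A matrix $E$ is an *$R$-frame at height $h$* if $E\mathbb B\subseteq D_h\subseteq R\,E\mathbb B$.

The set $D_h$ lies between balls of radii $2^{-O(b)}$ and $2^{O(b)}$. Every frame with $R\le\mathrm{poly}$ therefore has $\|E\|,\|E^{-1}\|\le2^{O(b)}$.

We halve $h$ in each of $O(b)$ phases and repair the frame each time, as in the random-walk method of Bertsimas and Vempala (2004). The next two lemmas carry out a phase with almost no storage. In both, we are given a point $\bar x\in K_{2h}$.

**Lemma 3 (Refining a frame).** *Let $E$ be an implicit $R$-frame at height $h$, with $R\le\mathrm{poly}$, and let $\zeta\ge(mb)^{-O(1)}$. After storing two random vectors, one obtains an implicit matrix that is a $24d^2\sqrt R$-frame at height $h$ with probability at least $1-\zeta$.*

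After $i$ applications the ratio is at most $576d^4R^{2^{-i}}$. Thus $O(1)$ applications reduce any polynomial ratio to

$$R_0=600\,m\,d^4 .$$

**Lemma 4 (Centering).** *Let $E$ be an implicit $R_0$-frame at height $h$, and put $E_0=E/(16d^3)$. An efficient procedure finds a point $c$ with $c+E_0\mathbb B\subseteq K_h$.*

**Challenges for small memory.** Each new frame is computed by calling the previous one polynomially many times. Over $O(b)$ phases these costs multiply. We need to represent a frame in a way that does not refer to earlier frames. The representation may lose a fixed polynomial factor, because Lemma 3 wins it back.

## 3 Method: Recovering the Frame from the Oracle

### 3.1 A Lipschitz Surrogate

The function $f$ can be exponentially steep outside $K_h$. We replace it by a radial transform, following Renegar (2016) and Grimmer (2018). Let $c$ and $E_0$ be as in Lemma 4, and put $\bar f(x)=(f(c+x)-f(c))/h$. Define

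$$g(x)=\text{the unique }t>0\text{ such that }\ \bar f(x/t)+1/t=2. \tag{1}$$

This function depends on $c$ and $h$, but not on $E_0$.

**Lemma 5 (Surrogate).** *The function $g$ is convex and $C^3$. Its first three derivatives are bounded by $2^{O(b)}$, and it can be evaluated efficiently. With $R=48d^3R_0$, the function $\phi(y)=g(E_0y)$ satisfies*

$$\|y\|/R\le\phi(y)\le1+\|y\|. \tag{2}$$

### 3.2 Keys: Many Hessians from Few Vectors

By (2), $\phi$ grows at comparable rates in all directions. We want to recover from its Hessians a matrix within a polynomial factor of the identity. The same formula applied to $g$ will then describe the ellipsoid $E_0\mathbb B$.

**A first attempt.** At a random point, the Hessian of $\phi$ is polynomially bounded. It may be almost zero, as happens for a smoothed polyhedral function. At the minimizer of a randomly tilted $\phi$, the Hessian is bounded below. However, this minimizer may sit at a smoothed vertex, where all $d$ eigenvalues are huge and of unrelated sizes.

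**Our design.** We minimize an average of many translates of $\phi$. This spreads the sharp directions over different translates.

**Definition 2 (Key).** A *key* $\kappa$ consists of a vector $w$ and vectors $v_{l,a}$ for $l\in[j]$ and $a\in[m]$. For $i\in[m]^j$ let $v_i=\sum_{l=1}^jv_{l,i_l}$, and let $N=m^j$. With $B_i=\frac1N\nabla^2\phi(v_i)$, the matrix of the key is

$$C_\phi(\kappa)=\sum_{i\in[m]^j}\Big(B_i-\frac{B_iww^\top B_i}{1+w^\top B_iw}\Big).$$

Equivalently,

$$u^\top C_\phi(\kappa)u=\sum_i\min_{t\in\mathbb R}\big\{\|u+tw\|_{B_i}^2+t^2\big\}. \tag{3}$$

The definition does not depend on the coordinates. If $E_0\kappa$ denotes the key with $E_0$ applied to each vector, then

$$E_0^\top C_g(E_0\kappa)E_0=C_\phi(\kappa). \tag{4}$$

We store $E_0\kappa$. For $j=O(1)$, the matrix $C_g(E_0\kappa)$ is implicit, and computing it does not require $E_0$.

The next lemma is the core of the paper. It shows that $O(m)$ vectors capture the geometry on a subspace of any dimension.

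**Lemma 6 (One key covers a subspace).** *Let $\phi$ be convex and $C^3$ with bounded second and third derivatives, and let it satisfy (2) with $R\ge1$. Let $U\in\mathbb R^{d\times n}$, $n\le d$, have singular values in $[100Rd^2,\sigma]$. Suppose $N=m^j\ge100d\sigma^2$.*

*Draw $\theta\sim\mathcal N(0,I_n)$, $w\sim\mathcal N(0,I_d)$ and $v_{l,a}\sim\mathcal N(0,I_d/j)$ independently. Let $y^\star$ minimize*

$$F(y)=\frac1N\sum_{i\in[m]^j}\phi(v_i+Uy)+\frac12\|y-\theta\|^2. \tag{5}$$

*Form $\kappa$ by adding $Uy^\star$ to each of $v_{1,1},\dots,v_{1,m}$, and put $\Lambda=(5jd\sigma)^j$. With probability at least $1/2$,*

$$C_\phi(\kappa)\preceq5000\,dN^3\Lambda^2I\qquad\text{and}\qquad U^\top C_\phi(\kappa)U\succeq\frac{I}{40\,dN\Lambda^2}.$$

The bounds do not depend on the size of the derivatives of $\phi$.

**Remark 1 (Technique).** The $N$ points are strongly dependent, since they come from only $jm$ vectors. The proof first shows that if all points sharing one stored vector are moved together, a change in $y$ compensates at polynomial second-order cost. This property is closed under intersections of sets of points, so it extends to each single point. Gaussian integration by parts for $2\times2$ minors then shows that no point has two sharp directions. The two steps are reminiscent of flat extensions of moment matrices (Curto and Fialkow, 1996) and of the rank-one theorem of Alberti (1993), though neither result is used.

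### 3.3 From Subspaces to the Whole Frame

Problem (5) must be solved to precision $2^{-O(b)}$, because Hessians can change on that scale. We solve it recursively, with $n\le m^{r-1}$. Algorithm 1 then adds keys until every direction is covered.

Take $R$ from Lemma 5 and $\sigma=400Rd^4$. Let $j=O(1)$ be the least integer with $m^j\ge100d\sigma^2$. Put $\Gamma=10^4dN^3\Lambda^2$, which is poly. Choose an integer $J=O(m^2)$ with

$$J>2+m\log_2(1+J\Gamma^2). \tag{6}$$

We write $\widehat C(\kappa)$ for a positive semidefinite dyadic matrix within $2^{-O(b)}$ of (4), computed deterministically from the stored key.

> **Algorithm 1: Record.** Input: $c$, $h$ and the implicit matrix $E_0$.
>
> Let $Q$ denote the sum of $\omega\,\widehat C(\kappa)$ over the keys $\kappa$ and weights $\omega$ stored so far. It is never written down. Set $\tau_0=1$.
>
> For $s=1,\dots,r$, set $n=m^{r-s}$, $\ \omega_s=\tau_{s-1}/(Jd\Gamma)$ and $\tau_s=\omega_s/\Gamma$. While $Q$ has at least $n$ eigenvalues that are at most $\tau_s$:
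>
> 1. Let $P=\tau_s(Q+\tau_sI)^{-1}$. Find a set $S$ of $n$ indices such that no single exchange more than doubles $\det P_{SS}$. Let $U$ consist of the columns of $P$ indexed by $S$.
> 2. Generate keys by Lemma 6 for the matrix $\sigma U$, solving (5) recursively. Stop when one is verified to satisfy $\widehat C(\kappa)\preceq\Gamma I$ and $U^\top\widehat C(\kappa)U\succeq I/\Gamma$.
> 3. Store this key, in the original coordinates, with weight $\omega_s$.

**Lemma 7 (Recording a frame).** *Let $r\ge1$, assume Proposition 1 below for $r-1$, and let $\zeta\ge(mb)^{-O(1)}$. With probability at least $1-\zeta$, Algorithm 1 stops in time $(mb)^{O(1)}$, using $O(m^3db)$ bits. Its output, together with $c$, $h$ and the oracle alone, defines an implicit $R_1$-frame at height $h$. Here $R_1=\mathrm{poly}$ depends only on $d$, $m$ and $r$.*

### 3.4 Overall Algorithm and Guarantee

> **Algorithm 2: Minimize.** If $r=0$, use bisection. Otherwise, start at a height where a multiple of the identity is a frame (Appendix B.4). Given $\bar x\in K_{2h}$ and a frame $E$ at height $2h$, repeat:
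>
> 1. Refine $E/2$ to an $R_0$-frame at height $h$, by Lemma 3.
> 2. Find $c$ and $E_0$, by Lemma 4.
> 3. Run Algorithm 1, and let $E$ be the frame that it records.
> 4. Erase everything except $c$, $h$, and the new keys and weights. Begin the next phase with $\bar x=c$ and height $h/2$.
>
> Stop after the first phase with $h\le2^{-3b-1}$, and return $c$.

**Proposition 1.** *Let $d\le m^r$ and $f\in\mathcal F(d,b)$. Algorithm 2 uses $(mb)^{O(1)}$ time and $O(m^3db)$ bits, and its queries have $O(b)$ bits per coordinate. With probability at least $0.9$, it returns a point within $2^{-b}$ of the minimizer of $f$.*

Taking $m\approx d^{\delta/3}$ gives the main result.

**Theorem 1.** *For every $\delta>0$ there are a constant $c_\delta$ and a randomized algorithm with the following guarantee. Let $f$ satisfy Assumption 1, let $\varepsilon\in(0,1/2)$, and put $b=\lceil\log_2(d\beta/\varepsilon)\rceil$. The algorithm uses at most*

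$$c_\delta\,d^{1+\delta}\,b\ \text{ bits of memory}\qquad\text{and}\qquad(db)^{c_\delta}\ \text{ time and evaluations of }f.$$

*With probability at least $0.9$, it returns $x\in\mathbb B$ with $f(x)\le\min_{\mathbb B}f+\varepsilon$.*

Keeping the best of $O(\log(1/\zeta))$ runs reduces the failure probability to $\zeta$.

## 4 Implications and Applications

### 4.1 Gradient-Variation Regret without the Smoothness Constant

Let $\mathcal X=\mathbb B$. After playing in round $t$, the learner may query values of $f_t$. It has no access to earlier losses. This is the analogue, for function values, of the multi-gradient feedback of Zhao et al. (2025). As in their work, regret bounds suppress powers of $\log\log T$.

**Theorem 2.** *Fix $\delta>0$ and put $b=\lceil\log_2(d\beta T)\rceil$. Suppose each $f_t$ satisfies Assumption 1 and has $\|\nabla f_t\|\le1$ on $\mathbb B$. There is a learner that uses $O_\delta((d^{1+\delta}+d\log T)b)$ bits and $(db)^{O_\delta(1)}$ time and queries per round, such that with probability at least $1-1/T$,*

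$$\mathrm{Reg}_T\le\begin{cases}O\big(\sqrt{1+V_T}\big)&\text{for convex losses,}\\[1mm]O\big(\tfrac1\lambda\log(2+V_T)\big)&\text{for }\lambda\text{-strongly convex losses, }\lambda\in[1/T,1].\end{cases}$$

*The learner knows neither $\lambda$ nor $V_T$. The constants in the regret do not depend on $d$ or $\beta$.*

The learner combines the ensemble of UniGrad.Bregman with implicit updates, which Theorem 1 computes.

### 4.2 Linear Programming in a Stream

**Corollary 1.** *Fix $\delta>0$. A stream contains $S\ge2$ pairs $(a_s,\gamma_s)\in\mathbb B\times[-1,1]$. Put $b=\lceil\log_2(4d\log(S)/\varepsilon)\rceil$. With probability at least $0.9$, one can minimize $\max_s(\langle a_s,x\rangle-\gamma_s)$ over $\mathbb B$ to accuracy $\varepsilon$, using $O_\delta(d^{1+\delta}b+\log S)$ bits and $(db)^{O_\delta(1)}$ passes.*

The number of passes stays polynomial in $d$ and $\log(1/\varepsilon)$ even for exponentially many constraints.

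## 5 Discussion and Conclusion

Smooth convex minimization requires neither quadratic memory nor a polynomial dependence on the accuracy. Together with the lower bound of Blanchard (2024), Theorem 1 gives a superpolynomial separation between smooth minimization and feasibility at memory $d^{1+\delta}$, for $\delta<1/4$. A separation oracle may choose a different cut at each call. Our oracle describes one fixed convex function, whose curvature can be located once and read repeatedly.

The result has three limitations.

- **Nonsmooth oracles.** We use the third derivative to compute Hessians by finite differences and to round keys. Theorem 1 does not cover an oracle for a merely Lipschitz function, so it does not settle the problem of Woodworth and Srebro in that form.
- **The exponent.** The constant $c_\delta$ is large and grows as $\delta\to0$. The algorithm is not practical, and we do not obtain polynomial time with $d\cdot\mathrm{polylog}$ memory.
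- **Online feedback.** Theorem 2 makes polynomially many queries per round and does not give a logarithmic rate for exp-concave losses.

## Appendix A. Omitted Proofs for Section 2

### A.1 Proof of Lemma 1

Clear the denominator. The coefficients of the characteristic polynomial are then integers of $O(db)$ bits.

Fix a prime $p>d$. Compute $\operatorname{tr}A^k\bmod p$ for all $k\le d$ by repeatedly multiplying each basis vector by $A$. This needs two vectors and $d$ counters modulo $p$. Newton's identities give the characteristic polynomial modulo $p$.

To recover one coefficient, use $O(db)$ primes of $O(\log(db))$ bits and combine the residues one at a time. This takes $O(db)$ bits.

Applying this procedure to submatrices gives minors, and Cramer's rule gives the inverse. For a symmetric matrix all roots are real, so Descartes' rule of signs counts the positive ones exactly. ∎

### A.2 Proof of Lemma 2

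Shrink the given ball toward a minimizer by the factor $1/(8P)$. This gives a ball $z+\rho\mathbb B$, with $\rho=1/(8P^2)$ and $\|z\|\le P$, on which $\psi\le\min\psi+1/(2P)$.

Starting from $0$, iterate $y\leftarrow y-\rho\nabla\psi(y)/\|\nabla\psi(y)\|$. While $\psi(y)>\min\psi+3/(4P)$, convexity gives

$$\langle\nabla\psi(y),y-z\rangle\ge\rho\|\nabla\psi(y)\|+\frac1{4P}.$$

Hence $\|y-z\|^2$ decreases by at least $\rho^2$, and $\|\nabla\psi(y)\|\ge1/(4P^2)$. The second bound shows that the decrease remains at least $\rho^2/2$ at precision $2^{-O(b)}$.

Run $2P^2/\rho^2+1$ steps, stopping early if the computed gradient vanishes. Return the iterate with the smallest computed value. ∎

### A.3 Proof of Lemma 3

Change coordinates and rescale so that $E=I$, $\bar x=0$, $h=1$ and $\min f=0$. Write $D=D_1$, so that $\mathbb B\subseteq D\subseteq R\mathbb B$. For $s\ge2$ we have $K_s\subseteq D_s\subseteq sR\mathbb B$.

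For each $a$ there is $x_a$ with $x_a\pm e_a/2\in K_1$. Averaging these $d$ segments shows that

$$K_1\text{ contains a ball of radius }1/(2d). \tag{7}$$

**The ideal refinement.** Let $\psi(p)=\min_u\{f(u+p)+f(u)\}$. This function is convex and nonnegative, vanishes at $0$, and satisfies $\{\psi\le1\}\subseteq D\subseteq\{\psi\le2\}$. Put $\rho=\sqrt R$ and $t=d\rho^2$. For $z\in[-\rho,\rho]^d$, define

$$p(z)=\arg\min_p\Big\{\psi(p)+\frac{\|p-z\|^2}{2t}\Big\},\qquad q(z)=z-p(z).$$

Both maps are $1$-Lipschitz gradients of convex functions, and both vanish at $0$. Comparison with $p=0$ gives $\psi(p(z))\le1/2$, so $p(z)\in D$. Since $q(z)\in t\,\partial\psi(p(z))$, every $x\in D$ satisfies

$$\langle q(z),x\rangle\le\langle q(z),p(z)\rangle+t\psi(x)\le3t.$$

The same bound holds in absolute value, because $D=-D$.

Let $M=\mathbb E\,Dp(z)$ for $z$ uniform in the cube. Then $M$ is symmetric and $0\preceq M\preceq I$. Let $z^{a,\pm}$ be $z$ with coordinate $a$ replaced by $\pm\rho$. Integrating along that coordinate gives

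$$Me_a=\frac{\mathbb E[p(z^{a,+})-p(z^{a,-})]}{2\rho}. \tag{8}$$

The same formula holds for $I-M$ with $q$ in place of $p$. Therefore $\rho Me_a\in D$, and $\|(I-M)x\|\le3d^{3/2}\rho$ for all $x\in D$.

Set $W=I+\rho M$. Then $W\mathbb B\subseteq(1+\sqrt d)D$. Since $\|W^{-1}\|\le1$ and $\|W^{-1}M\|\le1/\rho$, every $x\in D$ satisfies

$$\|W^{-1}x\|\le\|(I-M)x\|+\|x\|/\rho\le4d^{3/2}\sqrt R .$$

Suppose $\|\widehat M-M\|\le1/(2\rho)$, and let $\widehat W=I+\rho\widehat M$. Then $\|W^{-1}\widehat W-I\|\le1/2$, so $\frac12W\mathbb B\subseteq\widehat W\mathbb B\subseteq\frac32W\mathbb B$. Hence $\widehat W/(3\sqrt d)$ is a $24d^2\sqrt R$-frame.

**Computing $p(z)$.** Apply Lemma 2 to

$$(p,u)\mapsto f(u+p)+f(u)+\frac{\|p-z\|^2}{2t}.$$

By (7), its sublevel set at $4$ contains a ball of radius $1/(4d)$. That set lies within $O(R)$ of the origin. After minimization over $u$, the objective is $(1/t)$-strongly convex in $p$. We can therefore compute $p(z)$ to within $1/(6\sqrt d)$, efficiently and deterministically.

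**Estimating $M$.** Take a prime $k$ with $36dR/\zeta\le k\le O(dR/\zeta)$. Divide the cube into $k^d$ equal cells and identify their centers with $\mathbb F_k^d$. Store uniform $\xi,\xi'\in\mathbb F_k^d$. Define $\widehat M$ by averaging (8) over the $k$ points $\xi+s\xi'$, $s\in\mathbb F_k$. These points are uniform and pairwise independent.

The integrand in (8) has norm at most $1$ and is $(1/\rho)$-Lipschitz. In Frobenius norm, there are three errors:

- The grid contributes at most $d/k\le1/(6\rho)$.
- The inexact values of $p$ contribute at most $1/(6\rho)$.
- Sampling has mean squared error at most $d/k$, so it contributes more than $1/(6\rho)$ with probability at most $\zeta$.

In the original coordinates, the new frame is $E\widehat W/(3\sqrt d)$. ∎

### A.4 Proof of Lemma 4

Use the normalization of Appendix A.3, and put $\rho=1/(16d^2)$. By (7) and convexity, $K_{1/(4d)}$ contains a ball of radius $2\rho$. Therefore

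$$\psi(y)=\sum_{a=1}^d\big(f(y+\rho e_a)+f(y-\rho e_a)\big)$$

is at most $1/2$ on a ball of radius $\rho$. Also $\psi\ge2df$, so $\{\psi\le4\}\subseteq K_2\subseteq2R_0\mathbb B$.

Lemma 2 finds a point with $\psi\le3/4$. Rounding it in the original coordinates gives $c$ with $\psi(c)\le1$. All the points $c\pm\rho e_a$ then lie in $K_1$, and their convex hull contains $c+(\rho/d)\mathbb B$. ∎

## Appendix B. Omitted Proofs for Section 3

### B.1 Proof of Lemma 5

We have $\bar f(0)=0$ and $\bar f\ge-1$. The convex function $s\mapsto\bar f(sx)+s$ therefore equals $2$ at exactly one $s>0$. At that point $s\le3$ and the slope is at least $2/s$. Thus $g$ is well defined, $g\ge1/3$, and bisection evaluates it efficiently.

The epigraph of $g$ is $\{(x,t):t>0,\ t\bar f(x/t)+1\le2t\}$. It is convex, because the perspective of a convex function is convex.

**Growth.** On $E_0\mathbb B$ we have $\bar f\le1$. Hence $(E_0y,\max\{1,\|y\|\})$ lies in the epigraph, which gives the upper bound in (2). For $t=\phi(y)$, we have $c+E_0y/t\in K_{3h}$. Hence $E_0y/t\in D_{3h}\subseteq48d^3R_0E_0\mathbb B$, which gives the lower bound.

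**Derivatives.** Put $\Psi(x,z)=\bar f(x)+z$, and let $\gamma$ be the gauge of $\{\Psi\le2\}$. Then $g(x)=\gamma(x,1)$. The boundary point $\xi=(x,1)/g(x)$ has norm $2^{O(b)}$, and convexity gives $\langle\nabla\Psi(\xi),\xi\rangle\ge2$.

Differentiate the identity $\Psi(\xi'/\gamma(\xi'))=2$ three times at $\xi'=\xi$. The only denominator that appears is $\langle\nabla\Psi(\xi),\xi\rangle$, so the first three derivatives of $\gamma$ at $\xi$ are at most $2^{O(b)}$. By homogeneity, $\nabla^k\gamma(x,1)=g(x)^{1-k}\nabla^k\gamma(\xi)$. Since $g\ge1/3$, the claim follows. ∎

### B.2 Proof of Lemma 6

By convexity and (2), $\phi$ is $1$-Lipschitz. Write

$$B_i=\tfrac1N\nabla^2\phi(v_i+Uy^\star),\qquad A=I+\sum_iU^\top B_iU .$$

These $B_i$ are the matrices of Definition 2 for the key $\kappa$. Differentiating the optimality condition of (5) gives $D_\theta y^\star=A^{-1}$. All vector fields below have bounded derivatives, so Gaussian integration by parts applies.

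**Step 1: the total curvature is bounded below.** Let $\bar v=\frac1N\sum_i\|v_i\|$. Each $v_i$ is standard Gaussian, so $\mathbb E\bar v\le\sqrt d$. By (2),

$$\frac{\|Uy^\star\|-\bar v}{R}\le F(y^\star)\le F(0)\le1+\bar v+\tfrac12\|\theta\|^2 .$$

It follows that $\|y^\star\|\le(1+2\bar v+\frac12\|\theta\|^2)/(100d^2)$. Hence

$$\mathbb E\operatorname{tr}A^{-1}=\mathbb E\langle y^\star,\theta\rangle\le\frac{\sqrt d+2d+\frac12(3d^2)^{3/4}}{100d^2}\le\frac1{20}.$$

With probability at least $0.9$ we have $\operatorname{tr}A^{-1}\le1/2$, and then

$$\sum_iU^\top B_iU\succeq I. \tag{9}$$

**Step 2: no point dominates two directions.** Fix $i$ and all the vectors $v_{l,a}$. Consider the vector field

$$G(\theta)=\tfrac1NU^\top\nabla\phi\big(v_i+Uy^\star(\theta)\big).$$

It satisfies $\|G\|\le\eta$, where $\eta=\sigma/N$. Its Jacobian $DG=U^\top B_iUA^{-1}$ has eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$, with $\mu_2=0$ if $n=1$. In particular, $\operatorname{div}G\ge0$.

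Two integrations by parts give the standard Gaussian identity

$$\mathbb E\big(\operatorname{div}G-\langle\theta,G\rangle\big)^2=\mathbb E\|G\|^2+\mathbb E\operatorname{tr}\big((DG)^2\big).$$

One integration by parts gives

$$\mathbb E\big[\|\theta\|\operatorname{div}G\big]=\mathbb E\big\langle G,\ \|\theta\|\theta-\theta/\|\theta\|\big\rangle\le\eta(n+1).$$

Combining the two,

$$\begin{aligned}
2\,\mathbb E[\mu_1\mu_2]&\le\mathbb E\big[(\operatorname{div}G)^2-\operatorname{tr}((DG)^2)\big]\\
&\le\mathbb E\|G\|^2+2\,\mathbb E\big[\langle\theta,G\rangle\operatorname{div}G\big]\\
&\le(2n+3)\eta^2\le5d\eta^2 .
\end{aligned}$$

So $\Pr[\mu_2>1/2]\le10d\sigma^2/N^2$. By a union bound, with probability at least $0.9$ we have $\mu_2\le1/2$ for all $N$ indices.

On this event, for each $i$ there is a subspace $Y_i\subseteq\mathbb R^n$ of codimension at most one on which $\|Uz\|_{B_i}^2\le\frac12z^\top Az$. Equivalently,

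$$\|Uz\|_{B_i}^2\le\|z\|^2+\sum_{i'\ne i}\|Uz\|_{B_{i'}}^2\qquad(z\in Y_i). \tag{10}$$

**Step 3: single points can be moved at polynomial cost.** For a family $\mathbf u=(u_i)_{i\in[m]^j}$ of vectors in $\mathbb R^d$, define

$$\nu(\mathbf u)^2=\min_{z\in\mathbb R^n}\Big\{\|z\|^2+\sum_i\|u_i+Uz\|_{B_i}^2\Big\}. \tag{11}$$

This is a positive semidefinite quadratic form, so $\nu$ is a seminorm. For $S\subseteq[m]^j$, let $\mathbf 1_Su$ be the family equal to $u$ on $S$ and zero elsewhere. Put

$$\operatorname{cost}(S)=\sup_{\|u\|\le1}\nu(\mathbf 1_Su).$$

Regard $\Phi=\min_yF$ as a function of the vectors $v_{l,a}$, and let $S_{l,a}=\{i:i_l=a\}$. The Hessian of a partial minimum is a Schur complement, so

$$u^\top\big(\nabla^2_{v_{l,a}}\Phi\big)u=\nu(\mathbf 1_{S_{l,a}}u)^2 .$$

Also $\|\nabla_{v_{l,a}}\Phi\|\le|S_{l,a}|/N=1/m$. Integration by parts gives

$$\sum_{l,a}\mathbb E\operatorname{tr}\nabla^2_{v_{l,a}}\Phi=\sum_{l,a}j\,\mathbb E\langle v_{l,a},\nabla_{v_{l,a}}\Phi\rangle\le j\sqrt{jd}.$$

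By Markov's inequality, with probability at least $0.9$ we have $\operatorname{cost}(S_{l,a})\le4jd$ for all $l$ and $a$.

We claim that for any two sets,

$$\operatorname{cost}(S\cap S')\le\operatorname{cost}(S)\big(1+\sigma\operatorname{cost}(S')\big). \tag{12}$$

Let $\|u\|\le1$, and let $z$ attain the minimum in (11) for $\mathbf 1_Su$. Then $\|z\|\le\operatorname{cost}(S)$. Decompose

$$\mathbf 1_{S\cap S'}u=\mathbf 1_{S'}\cdot(\mathbf 1_Su+Uz)-\mathbf 1_{S'}Uz .$$

The first family has seminorm at most $\operatorname{cost}(S)$: evaluate (11) for it at zero and use the choice of $z$. The second has seminorm at most $\operatorname{cost}(S')\,\sigma\|z\|$. This proves (12).

Each singleton is the intersection of $j$ of the sets $S_{l,a}$. Therefore

$$\operatorname{cost}(\{i\})\le(1+4jd\sigma)^j\le\Lambda\qquad\text{for all }i. \tag{13}$$

**Step 4: each Hessian has at most one large eigenvalue.** Let $z(u)$ attain the minimum in (11) for $\mathbf 1_{\{i\}}u$. It is linear in $u$, so $z(u)\in Y_i$ for all $u$ in a subspace of codimension at most one. For such $u$, (10) and (13) give

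$$\|u\|_{B_i}\le\|u+Uz(u)\|_{B_i}+\|Uz(u)\|_{B_i}\le2\Lambda\|u\|.$$

Thus the second eigenvalue of $B_i$ is at most $4\Lambda^2$. Let $a_i$ be a top unit eigenvector of $B_i$.

**Step 5: the two bounds.** The vector $w$ is independent of all the $B_i$. With probability at least $0.8$,

$$\|w\|^2\le10d\qquad\text{and}\qquad|\langle w,a_i\rangle|\ge\frac1{10N}\quad\text{for all }i.$$

This event and those of Steps 1–3 hold together with probability at least $1/2$.

For the upper bound, let $\|u\|=1$, and take $t=-\langle u,a_i\rangle/\langle w,a_i\rangle$ in the $i$-th term of (3). Then $|t|\le10N$. The vector $u+tw$ is orthogonal to $a_i$ and has norm at most $33N\sqrt d$. Hence

$$u^\top C_\phi(\kappa)u\le N\big(4\Lambda^2\cdot33^2N^2d+100N^2\big)\le5000\,dN^3\Lambda^2 .$$

For the lower bound, fix $z\in\mathbb R^n$ and let $t_i$ attain the minima in (3) for $u=Uz$. Put

$$\alpha^2=z^\top U^\top C_\phi(\kappa)Uz=\sum_i\big(\|Uz+t_iw\|_{B_i}^2+t_i^2\big).$$

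By (9), the constant family $(Uz)_i$ satisfies

$$\nu\big((Uz)_i\big)^2\ge\min_{z'}\{\|z'\|^2+\|z+z'\|^2\}=\tfrac12\|z\|^2 .$$

By the triangle inequality, (13) and Cauchy–Schwarz,

$$\nu\big((Uz)_i\big)\le\nu\big((Uz+t_iw)_i\big)+\sum_i\nu(\mathbf 1_{\{i\}}t_iw)\le\alpha\big(1+\Lambda\sqrt{10dN}\big).$$

Together these give $\alpha^2\ge\|z\|^2/(40dN\Lambda^2)$. ∎

### B.3 Proof of Lemma 7

Fix a stage $s$, and write $\tau=\tau_s$ and $\omega=\omega_s$. As long as no stage has added more than $J$ keys, we have $0\preceq Q\preceq rI$.

**Choosing the subspace.** Lemma 1 decides the loop condition. It also evaluates

$$\det P_{SS}=\tau^n\,\frac{\det(Q+\tau I)_{S^cS^c}}{\det(Q+\tau I)}.$$

This quantity lies in $[(\tau/(r+\tau))^n,1]$. Local search from any $S$ therefore stops after $O(db)$ exchanges.

We use the following result of Gu and Eisenstat (1996, Lemma 3.1 and Theorem 3.2), applied to $P^{1/2}$. If $P\succ0$ has order $d$, $|S|=n$, and no single exchange more than doubles $\det P_{SS}$, then

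$$\lambda_{\min}(P_{SS})\ge\frac{\lambda_n(P)}{1+2n(d-n)},$$

where $\lambda_n$ is the $n$-th largest eigenvalue.

The loop condition gives $\lambda_n(P)\ge1/2$, and $P\preceq I$. Since $P_{SS}$ consists of rows of $U$, the singular values of $U$ lie in $[1/(4d^2),1]$. Moreover,

$$U^\top(Q+\tau I)U=\tau P_{SS}\preceq\tau I. \tag{14}$$

**Generating a key.** The matrix $\sigma U$ satisfies the hypothesis of Lemma 6. With probability at least $1/2$, the ideal key therefore has

$$C_\phi(\kappa)\preceq\tfrac\Gamma2I\qquad\text{and}\qquad U^\top C_\phi(\kappa)U\succeq\tfrac2\Gamma I.$$

Using $O(b)$ random bits per coordinate, we generate vectors that are within $2^{-O(b)}$ of exact Gaussians of norm $2^{O(b)}$, except with probability $0.05$.

By Lemma 5, the resulting function (5) lies in $\mathcal F(n,b')$ for $b'=O(b)$. It can be evaluated efficiently and deterministically. Since $n\le m^{r-1}$, the induction hypothesis finds its minimizer to within $2^{-b'}$ with probability at least $0.9$.

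The minimizer is $2^{O(b)}$-Lipschitz in the Gaussian data, because (5) is $1$-strongly convex. The matrix $C_\phi(\kappa)$ is $2^{O(b)}$-Lipschitz in keys of norm $2^{O(b)}$, because third derivatives are bounded and all denominators are at least one.

Choose the constants in $b'$ and in the stored precision large enough. The rounded key then satisfies both tests with room to spare, and Lemma 1 verifies this on rounded matrices. Each attempt succeeds with probability at least $1/3$. Thus $O(b)$ attempts per key give total failure probability at most $\zeta$.

**Counting keys.** For an accepted key, (14) and $\tau=\omega/\Gamma$ give

$$U^\top(\omega\widehat C)U\succeq U^\top(Q+\tau I)U.$$

By the Courant–Fischer theorem, at least $n$ eigenvalues of $(Q+\tau I)^{-1}\omega\widehat C$ are at least one. Each key therefore multiplies $\det(Q+\tau I)$ by at least $2^n$.

Let $Q_0$ be the value of $Q$ at the start of the stage. It has at most $mn$ eigenvalues that are at most $\tau_{s-1}$. For $s=1$ this holds because $d\le m^r$, and for $s>1$ it is the exit condition of the previous stage.

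If the stage added $J$ keys, we would have $Q\preceq Q_0+J\omega\Gamma I$. Comparing determinants would give

$$2^{Jn}\le\Big(1+\frac{J\omega\Gamma}{\tau}\Big)^{mn}\Big(1+\frac{J\omega\Gamma}{\tau_{s-1}}\Big)^d\le e\,(1+J\Gamma^2)^{mn}.$$

This contradicts (6). Hence there are fewer than $rJ=O(m^2)$ keys in all, each with $O(m)$ vectors. They occupy $O(m^3db)$ bits, as does the recursive call. All other procedures are nested to constant depth.

**Reading the frame.** The last stage has $n=1$, so it ends with $\tau_rI\prec Q\preceq rI$. Let $H$ be the weighted sum of the matrices $C_g$ of the stored keys, rounded symmetrically to $O(b)$ bits. By (4), for sufficient precision,

$$\tfrac{\tau_r}2I\preceq E_0^\top HE_0\preceq2rI .$$

The entries of $H$ are computed from the keys, their weights, $c$, $h$ and the oracle alone.

Let $H_a$ be the leading $a\times a$ block of $H$. Define $Z$ to have $a$-th column $H_a^{-1}e_a/\sqrt{(H_a^{-1})_{aa}}$, padded with zeros. Then $Z^\top HZ=I$, and $Z$ is implicit by Lemma 1. The matrix $E=\sqrt{\tau_r/2}\,Z$ satisfies

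$$E\mathbb B\subseteq E_0\mathbb B\subseteq D_h\subseteq16d^3R_0\,E_0\mathbb B\subseteq16d^3R_0\sqrt{4r/\tau_r}\;E\mathbb B .$$

Since $1/\tau_r=(Jd\Gamma^2)^r$, we may take $R_1=16d^3R_0\sqrt{4r/\tau_r}=\mathrm{poly}$. ∎

### B.4 Proof of Proposition 1

We use induction on $r$. The minimizer $x^\star$ has norm at most $\rho=2^{2b}$. For $r=0$ we have $d=1$, and bisection on the approximate derivative suffices.

**Initialization.** Fix a convex, piecewise polynomial $C^3$ function $\chi$ that vanishes on $[0,1]$ and has $\chi''=2$ on $[2,\infty)$. Add $2^b\rho^2\chi(\|x\|/\rho)$ to $f$. This preserves $x^\star$ and the lower bound on the Hessian, and it keeps $f$ in $\mathcal F(d,O(b))$.

At height $h_0=2^{b+1}\rho^2$ we now have $\rho\mathbb B\subseteq K_{h_0}\subseteq4\rho\mathbb B$. So $0\in K_{h_0}$, and $2\rho I$ is a $4$-frame.

**One phase.** If $E$ is an $R_1$-frame at height $2h$, then $E/2$ is a $2R_1$-frame at height $h$. A constant number of applications of Lemma 3 turns it into an $R_0$-frame. Lemmas 4 and 7 then give $c\in K_h$ and an $R_1$-frame at height $h$.

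The parameters are not circular. We fix $R_0$ first. It determines $R_1$, and $R_1$ determines the number of refinements.

The new frame does not call the old one. The precision of the stored data is dictated by bounds of the form $2^{O(b)}$ that hold uniformly over the phases. Consequently, every phase obeys the same bounds on time, memory and nesting depth.

**Conclusion.** There are $O(b)$ phases. Choose $\zeta$ so that the total failure probability is at most $0.1$. Abort if the resource bounds are ever exceeded, so that they hold on every run. At termination, strong convexity gives $\|c-x^\star\|^2\le2^{b+1}h\le2^{-2b}$. ∎

### B.5 Proof of Theorem 1

On $\mathbb B$ we have $\|\nabla f\|\le2\beta$. Fix a convex, piecewise polynomial $C^3$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'=1$ on $[1,\infty)$. Then $\chi(s)\ge\max\{0,s-1\}$. With $\eta=\varepsilon/4$, let

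$$\tilde f(x)=f(x)+\eta\|x\|^2+\eta\,\chi\big(2\beta(\|x\|-1)/\eta\big).$$

This function lies in $\mathcal F(d,O(b))$, and $\min\tilde f\le\min_{\mathbb B}f+\eta$. For the projection $\Pi$ onto $\mathbb B$, convexity gives

$$f(\Pi x)\le f(x)+2\beta(\|x\|-1)_+\le\tilde f(x)+\eta .$$

Apply Proposition 1 to $\tilde f$ with $r=\lceil3/\delta\rceil$ and $m=\max\{2,\lceil d^{1/r}\rceil\}$, so that $m^3\le8d^\delta$. Taking the precision parameter to be a large enough multiple of $b$ gives an $\eta$-minimizer. Project it and round toward the origin. ∎

## Appendix C. Omitted Proofs for Section 4

### C.1 Proof of Theorem 2

**Base learners.** Optimistic gradient descent with hints $M_t$ plays $x_t=\Pi[\hat x_t-\eta_tM_t]$ and updates $\hat x_{t+1}=\Pi[\hat x_t-\eta_t\nabla f_t(x_t)]$. Let $\Delta_t=\|\nabla f_t(x_t)-M_t\|^2$.

For bounded hints, the standard analysis gives two bounds (Chiang et al., 2012; Zhao et al., 2025, Appendix E.2):

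- For convex losses, $\eta_t=(1+\sum_{s<t}\Delta_s)^{-1/2}$ gives regret $O\big(\sqrt{1+\sum_t\Delta_t}\big)$.
- For $\lambda'$-strongly convex losses with $\lambda'\le1$, $\eta_t=2/(\lambda't)$ gives regret $O\big(1+\frac1{\lambda'}\sum_t\Delta_t/t\big)=O\big(\frac1{\lambda'}\log(2+\sum_t\Delta_t)\big)$.

Run one learner of the first kind, indexed by $0$. Run one of the second kind for each power of two $\lambda'\in[1/(2T),1]$.

Set $M_1=0$. At the end of round $t-1$, each base learner uses Theorem 1 to approximate

$$z_t=\arg\min_{x\in\mathbb B}\Big\{f_{t-1}(x)+\frac{\|x-\hat x_t\|^2}{2\eta_t}\Big\}.$$

It takes $M_t$ to be the gradient of $f_{t-1}$ at this approximation. The exact point satisfies $z_t=\Pi[\hat x_t-\eta_t\nabla f_{t-1}(z_t)]$, and $T^{-O(1)}\le\eta_t\le4T$. By strong convexity, accuracy $(\beta T)^{-O(1)}$ ensures

$$\|M_t-\nabla f_{t-1}(x_t)\|\le1/T.$$

Hence $\sum_t\Delta_t\le2V_T+O(1)$. With $O(\log T)$ repetitions per call, all calls succeed with probability at least $1-1/T$.

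**Meta learner.** Now write $x_{t,i}$ for the base decisions, and play $x_t=\sum_ip_{t,i}x_{t,i}$. Put $r_{t,i}=\frac14\langle\nabla f_t(x_t),x_t-x_{t,i}\rangle$.

For $O(\log T)$ experts and hints $|m_{t,i}|\le1$, Optimistic-Adapt-ML-Prod (Wei et al., 2016, Theorem 3.4) guarantees, up to powers of $\log\log T$,

$$\sum_tr_{t,i}=O\Big(\sqrt{1+\textstyle\sum_t(r_{t,i}-m_{t,i})^2}\Big).$$

Following Zhao et al. (2025), set $m_{t,i}=0$ for $i\ne0$. The weights, and hence $x_t$, are then Lipschitz functions of the scalar $m_{t,0}$. Set $m_{1,0}=0$. For $t\ge2$, use bisection on $[-\frac12,\frac12]$ to find $m_{t,0}$ with

$$\big|m_{t,0}-\tfrac14\langle\nabla f_{t-1}(x_t),x_t-x_{t,0}\rangle\big|\le1/T.$$

A solution exists because the second term is continuous in $m_{t,0}$ and stays in this interval. The bisection takes $O(b)$ steps and is done at the end of round $t-1$.

**Overall regret.** For convex losses, $\sum_t(r_{t,0}-m_{t,0})^2=O(1+V_T)$. The meta regret against learner $0$ and that learner's own regret are both $O(\sqrt{1+V_T})$.

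For strongly convex losses, choose the learner $i$ with $\lambda'\le\lambda\le2\lambda'$, and put $W=\sum_t\|x_t-x_{t,i}\|^2$. Its meta regret is at most

$$4\sum_tr_{t,i}-\frac\lambda2W\le O\big(\sqrt{1+W}\big)-\frac\lambda2W=O(1/\lambda).$$

Adding its base regret proves the second bound.

**Resources.** Gradients are computed by finite differences. Iterates and logarithms of weights are kept to $O(b)$ bits. This perturbs each one-step inequality in the cited analyses by an arbitrarily small inverse polynomial in $T$, and so adds $O(1)$ to the regret. The learner keeps $O(\log T)$ vectors and runs one call of Theorem 1 at a time. ∎

### C.2 Proof of Corollary 1

Truncate the input coefficients to $O(b)$ bits, changing the objective by at most $\varepsilon/8$ on $\mathbb B$. Put $\mu=\varepsilon/(4\log S)$ and

$$f(x)=\mu\log\sum_{s=1}^S\exp\big((\langle a_s,x\rangle-\gamma_s)/\mu\big).$$

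This function exceeds the truncated objective by between $0$ and $\varepsilon/4$. Its second and third derivatives are $O(1/\mu)$ and $O(1/\mu^2)$, so Assumption 1 holds with $\log\beta=O(b)$.

One evaluation takes two passes. The first finds the largest exponent. The second sums the normalized exponentials in fixed point with $O(b+\log S)$ bits. The answer does not depend on the order of the stream. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎
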